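# The price of black box simulation for smooth distributional identities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact simulation of solutions of $Z\stackrel{\mathcal L}{=}\varphi(Z_1,\ldots,Z_r,Y)$ on $[0,1]^d$, given only a black box that evaluates the right-hand side with a fresh, hidden $Y$. The case $r=1$ is the stationary law of an unknown Markov chain. Assume that the transition density has a known positive lower bound and a known Hölder bound of order $s$. One algorithm is then exact whenever the solution is unique. Under a nondegeneracy condition, automatic for $r=1$, its number of calls $N$ satisfies $\mathbb P\{N>n\}=O((\log n/n)^{s/(2s+d)})$. Our main result is that this exponent is optimal: every algorithm that is exact on an open set of positive nondegenerate $C^s$ transition densities has $\mathbb E\{N^{s/(2s+d)}\}=\infty$ for a generic member of that set. For $C^\infty$ densities, the same holds with $\sqrt N$. In contrast, if the transition density can be evaluated and lies between known positive constants, then a finite expected number of evaluations suffices for every nondegenerate identity, for all $r$, without smoothness or contraction.

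**Keywords and phrases.** Random variate generation. Perfect simulation. Stochastic fixed point equations. Unknown Markov chains. Bernoulli factories. Lower bounds.

## Introduction

Let $Z$ take values in $S=[0,1]^d$ and satisfy

$$Z\stackrel{\mathcal L}{=}\varphi(Z_1,\ldots,Z_r,Y),\tag{1}$$

where the $Z_i$ are distributed as $Z$ and all variables on the right are independent. Devroye and James [2011] showed that one such identity, $Z\stackrel{\mathcal L}{=}VY+(1-V)Z$, can be simulated by a program that never learns the law of the bounded variable $Y$. Their program does evaluate one density, that of $V$. They closed by asking about other identities, especially the tree-like ones with $r\ge2$. We determine, for a large class of identities, what exact simulation costs when no density can be evaluated, and what changes when one can.

Suppose that $\varphi(\mathbf z,Y)$ has a density $k(\mathbf z,\cdot)$ for every $\mathbf z\in S^r$. We call the Borel function $k$ a *kernel*, and the densities $k(\mathbf z,\cdot)$ its *rows*. The solutions of (1) are the densities fixed by

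$$T_kg(x)=\int k(\mathbf z,x)\,g(z_1)\cdots g(z_r)\,d\mathbf z .$$

We drop the subscript when $k$ is clear. The linearization of $T$ at a solution $f$ is

$$Lu(x)=\sum_{i=1}^r\int k(\mathbf z,x)\,u(z_i)\prod_{l\ne i}f(z_l)\,d\mathbf z .$$

A kernel is *nondegenerate* if it has exactly one solution $f=f_k$, and $Lu=u$ has no nonzero solution $u\in L^1$ with $\int u=0$. If $k\ge a$ and $r(1-a)<1$, this holds by contraction in $L^1$. Thus every Markov kernel bounded away from zero is nondegenerate, and so, for any $r$, is every kernel uniformly close to $1$.

We compare two kinds of access to $k$.

(i) A *sample box* takes $\mathbf z$ and returns a fresh variate with density $k(\mathbf z,\cdot)$. The $Y$ inside can be neither seen nor reused.

(ii) A *density box* takes $(\mathbf z,x)$ and returns a fresh random number in $[0,b]$ with mean $k(\mathbf z,x)$. This may be the exact value or, in the manner of Devroye and James, a conditional density given a simulated part of the noise.

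An algorithm chooses its queries, its stopping time and its output as measurable functions of earlier answers and of its own random numbers. It is *exact* at $k$ if it halts almost surely and its output has density $f_k$. Its cost $N$ is the number of calls to the box. Other computation is not counted.

For $s>0$, let $m$ be the largest integer strictly below $s$. The norm $\|g\|_{C^s}$ is the maximum of the sup norms of the derivatives of $g$ of order at most $m$ and the $(s-m)$-Hölder constants of those of order $m$. Fix $0<a<1<b$, and let $\mathcal H$ be the class of densities $g\ge a$ on $S$ with $\|g\|_{C^s}\le b$. Throughout,

$$\gamma=\frac{s}{2s+d},\qquad\text{with }\gamma=\frac12\text{ when }s=\infty .$$

**Theorem 1.** *Given $r,d,a,b$ and $s<\infty$, there is a sample box algorithm that is exact at every kernel with rows in $\mathcal H$ and a unique solution. If the kernel is also nondegenerate, then*

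$$\mathbb P_k\{N>n\}=O\big((\log n/n)^{\gamma}\big),$$

*with a constant that depends on $k$.*

**Theorem 2.** *Let $0<s\le\infty$. In the space of kernels belonging to $C^s(S^{r+1})$, let $\mathcal O$ be a nonempty open set of positive nondegenerate kernels. If a sample box algorithm is exact on $\mathcal O$, then*

$$\mathbb E_k\{N^\gamma\}=\infty$$

*for all $k$ in a dense $G_\delta$ subset of $\mathcal O$.*

Take for $\mathcal O$ a small neighborhood of the constant kernel $1$. The two theorems then give a complete answer for moments. *On the nondegenerate kernels with rows in $\mathcal H$, an exact sample box algorithm with $\mathbb E_k\{N^\lambda\}<\infty$ for every $k$ exists if and only if $\lambda<s/(2s+d)$.*

For $r=1$, the chains in this neighborhood can be sampled to within total variation $\varepsilon$ in $O(\log(1/\varepsilon))$ steps. Exactness makes the expected cost infinite, and no degree of differentiability prevents this. Access to the density does prevent it.

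**Theorem 3.** *Given $r,d,a,b$, there is a density box algorithm that is exact, with $\mathbb E_k\{N\}<\infty$, at every nondegenerate kernel with $a\le k\le b$.*

Sample boxes are well understood for Markov chains on finite spaces. Asmussen, Glynn and Thorisson [1992] showed that an unknown irreducible chain can be sampled exactly if the number of states is known, but not otherwise. Lovász and Winkler [1995] and Propp and Wilson [1998] gave efficient algorithms. Theorem 2 shows that their finite expected cost has no analogue for smooth chains on a cube.

On continuous spaces, the known methods use more than samples. Murdoch and Green [1998] use densities, Flegal and Herbei [2012] observe regenerations, and Lee, Doucet and Łatuszyński [2014] need an atom. Impossibility results for other simulation problems were obtained by Crank and Fill [2002] and Henderson and Glynn [2003]. For $r\ge2$, Devroye, Fill and Neininger [2000] and Devroye and Neininger [2002] treat explicitly given contractive identities by approximating the density of the solution.

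The number $\gamma$ is the minimax exponent of density estimation [Stone, 1980], but Theorem 2 does not follow from that fact. The law of a chain after a hundred steps is equally hard to estimate, and is sampled in a hundred calls. Our proof shows that a fast exact algorithm must return an answer to a query that was itself exactly distributed. This leads to an infinite descent.

## Two preliminary facts

The first fact says that approximate solutions are close to the solution.

**Lemma 1.** *Let the rows of $k$ be uniformly bounded and equicontinuous. Then a solution $f$ exists. If it is unique, then*

$$\omega(t)\stackrel{\rm def}{=}\sup\{\|g-f\|_1: g\text{ a density},\ \|g-Tg\|_1\le t\}\to0\quad\text{as }t\downarrow0 .$$

*If $k$ is nondegenerate, there are $\kappa,\eta>0$ such that*

$$\|g-f'\|_1\le\kappa\,\|g-T_{k'}g\|_1\tag{2}$$

*for every kernel $k'$ with $\|k'-k\|_\infty\le\eta$, every solution $f'$ of $k'$, and every density $g$. In particular, $k'$ has at most one solution.*

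**Proof.** The map $T$ is $r$-Lipschitz on densities in $L^1$, and sends them into a compact convex set of densities. Schauder's theorem gives a solution. If $\|g_n-Tg_n\|_1\to0$, then by compactness a subsequence of $g_n$ converges, and its limit is a solution. This proves the claim about $\omega$.

The operator $L$ is compact on $L^1$ and preserves the functions of integral zero. By the Fredholm alternative, there is $c>0$ with $\|u-Lu\|_1\ge2c\|u\|_1$ for such functions. If $g,g'$ are densities within $\rho$ of $f$, then telescoping the product gives

$$\|T_{k'}g-T_{k'}g'-L(g-g')\|_1\le(r\eta+r^2\rho)\|g-g'\|_1 .$$

Choose $\rho$, then $t>0$, then $\eta\le t$, so that $\omega(2t)\le\rho$ and $r\eta+r^2\rho\le c$. Then $f'$ is within $\rho$ of $f$, and so is every $g$ with $\|g-T_{k'}g\|_1\le t$. For these $g$, (2) holds with $\kappa=1/c$. For all others it holds with $\kappa=2/t$. ∎

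The second fact reduces simulation to unbiased estimation. A *$p$-coin* shows heads with probability $p$. A Bernoulli factory turns $p$-coins into other coins without knowing $p$ [Keane and O'Brien, 1994; Nacu and Peres, 2005]. We use the *linear factory* of Huber [2016, Theorem 1]: if $C>1$ and $\varepsilon>0$ are known and $Cp\le1-\varepsilon$, then a $Cp$-coin can be made from at most $9.5\,C/\varepsilon$ flips on average.

**Lemma 2.** *Let $f\ge a$ be a density on $S$. Suppose that for each $x$ we can generate independent copies of a variable $H(x)$ with mean $f(x)$ and $|H(x)|\le B$, where $B$ is known. Then $f$ can be sampled exactly, using at most $19B^2/a$ such variables on average.*

**Proof.** Flipping a coin with random bias $(1-H(x)/B)/2$ gives a $p(x)$-coin, where $2p(x)=1-f(x)/B\le1-a/B$. Now use rejection.

```
Repeat Generate X uniformly on S
       Flip a 2p(X)-coin by the linear factory
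Until the coin shows tails
Return X
```

A point $x$ is accepted with probability $f(x)/B$. There are $B$ iterations on average, each using at most $19B/a$ flips on average. ∎

## The sample box algorithm

We prove Theorem 1 by estimating $f(x)$ and then removing the bias. The estimate uses the minimum distance idea of Yatracos [1985]. Note that $1/\gamma=2+d/s$.

**Lemma 3.** *Let $k$ have rows in $\mathcal H$ and a unique solution $f$. Given $x\in S$ and $\varepsilon,q\in(0,1)$, one can compute from finitely many calls a number in $[0,b]$ that is within $\varepsilon$ of $f(x)$ with probability at least $1-q$. If $k$ is nondegenerate, the expected number of calls is $O(\varepsilon^{-1/\gamma}\log(2/q))$, uniformly in $x$.*

**Proof.** We work in rounds $t=1,2,\ldots$, with $\tau=2^{-t}$. By Kolmogorov and Tikhomirov [1959], $\mathcal H$ contains a $\tau$-net $\mathcal G$ for the $L^1$ distance with $\log|\mathcal G|=O(\tau^{-d/s})$. For $g\in\mathcal G$, define

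$$\Delta(g)=\max_{g'\in\mathcal G}\int\operatorname{sign}(g'-g)\,(Tg-g).$$

Since $Tg\in\mathcal H$, some $g'$ is within $\tau$ of $Tg$. Hence

$$\|Tg-g\|_1-2\tau\le\Delta(g)\le\|Tg-g\|_1 .$$

Query the box at $n$ independent uniform points $\mathbf z_i$, with answers $X_i$. For $|w|\le1$, the variables $g^{\otimes r}(\mathbf z_i)w(X_i)$ are bounded by $b^r$ and have mean $\int w\,Tg$. Put $q_t=q\tau^{1+1/\gamma}/2$. By Hoeffding's inequality and a union bound over the pairs $(g,g')$, a sample size

$$n=O\big(\tau^{-2}(\tau^{-d/s}+\log(1/q_t))\big)=O\big(\tau^{-1/\gamma}\log(2/q)\big)$$

estimates all the $\Delta(g)$ to within $\tau$, except with probability $q_t$. In that case we call the round accurate.

Say that $g$ survives if its estimate is at most $(r+2)\tau$. In an accurate round, the net point nearest to $f$ survives, and every survivor has $\|Tg-g\|_1\le(r+5)\tau$. Let $\varepsilon'=\varepsilon/(4rb)$. Stop at the first round in which $\tau\le\varepsilon'$ and the survivors form a nonempty set of diameter at most $\varepsilon'$, and pick a survivor $g$.

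With probability at least $1-q/2$, all rounds are accurate. Then $\|g-f\|_1\le2\varepsilon'$, and

$$|Tg(x)-f(x)|\le rb\|g-f\|_1\le\varepsilon/2 .$$

Let $t_0$ be the first round with $\tau\le\varepsilon'$ and $2\omega((r+5)\tau)\le\varepsilon'$. It is finite by Lemma 1. We continue beyond a round $t\ge t_0$ with probability at most $q_t$, so the procedure halts. If $k$ is nondegenerate, (2) gives $2^{t_0}=O(1/\varepsilon)$. Summing the sample sizes gives the stated expected cost.

It remains to estimate $Tg(x)$. Querying at points drawn from $g^{\otimes r}$ gives an i.i.d. sample from $Tg\in\mathcal H$. Apply a bounded smoothing kernel with vanishing moments of orders $1,\ldots,m$, supported on a cube of side $h$ inside $S$ with a corner at $x$. The bias is $O(h^s)$, and each summand has size and variance $O(h^{-d})$. Take for $h$ a small multiple of $\varepsilon^{1/s}$. By Bernstein's inequality, $O(\varepsilon^{-1/\gamma}\log(2/q))$ calls give error at most $\varepsilon/2$ with probability at least $1-q/2$. Finally, truncate the estimate to $[0,b]$. ∎

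The bias is removed by a randomized telescoping sum, as in Glynn and Rhee [2014]. Lemma 2 needs a bounded estimate, so the rare large differences must be treated separately.

Let $A_0=0$, and let $A_j$ be the estimate of Lemma 3 with $\varepsilon=2^{-j}$ and $q=4^{-j}/10$. Put $D_j=A_j-A_{j-1}$. Then $|D_j|\le b$ and $\sum_{j\ge1}\mathbb E\{D_j\}=f(x)$. Call $D_j$ *large* if $|D_j|>3b2^{-j}$. This has probability at most $4^{-j}/2$. Therefore

$$p_j^\pm\stackrel{\rm def}{=}\frac1b\,\mathbb E\{(D_j)_\pm\,\mathbb 1_{[D_j\text{ large}]}\}\le\frac{4^{-j}}2 ,$$

and one copy of $D_j$ yields a $p_j^+$-coin or a $p_j^-$-coin.

```
[Bounded unbiased estimate of f(x).]
Generate J with P{J = j} = 2^(-j), j ≥ 1
Generate a copy of D_J
If it is large then H ← 0 else H ← 2^J D_J
With probability 2^(-J):
       Flip a (4^J p_J^+)-coin B+ and a (4^J p_J^-)-coin B- by the linear factory
       H ← H + b(B+ − B-)
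Return H
```

Heads count as $1$ and tails as $0$. We have $|H|\le4b$ and

$$\mathbb E\{H\}=\sum_{j\ge1}\Big(\mathbb E\{D_j\mathbb 1_{[D_j\text{ not large}]}\}+b(p_j^+-p_j^-)\Big)=f(x).$$

Lemma 2 now gives an exact algorithm.

For the tail, let $k$ be nondegenerate. A copy of $D_j$ costs at most $c_j=O(j2^{j/\gamma})$ calls on average, uniformly in $x$. By Wald's identity, the two coins cost at most $38\cdot4^jc_j$. Let $\phi(t)=\min(1,t/n)$, and let $N_H$ be the cost of one $H$. Jensen's inequality gives

$$\mathbb E\{\phi(N_H)\}\le\sum_j\big(2^{-j}\phi(c_j)+4^{-j}\phi(38\cdot4^jc_j)\big)=O\Big(\sum_j2^{-j}\min\big(1,\sqrt{c_j/n}\big)\Big).$$

Split the last sum where $2^j=(n/\log n)^\gamma$. Since $\gamma<1/2$, both parts are $O((\log n/n)^\gamma)$. As $\phi$ is subadditive and the expected number of copies of $H$ is bounded, the same estimate holds for $\mathbb E\{\phi(N)\}\ge\mathbb P\{N>n\}$. This proves Theorem 1. ∎

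## No algorithm has a better exponent

Fix any sample box algorithm. Write $\mathbf z_1,\mathbf z_2,\ldots$ for its queries, $X_1,X_2,\ldots$ for the answers, and $Z$ for its output.

Runs with kernels $k$ and $k'$ can be coupled so that they agree through the first $n$ answers with probability at least $1-n\|k-k'\|_\infty$. This has two consequences for the sup norm topology.

(a) $\mathbb E_k\{N^\gamma\}$ is lower semicontinuous in $k$.

(b) The law of the whole run is continuous in total variation at every $k$ at which the algorithm halts almost surely.

For now let $s<\infty$. Fix a positive continuous nondegenerate kernel $k_0$, and let $\mathcal U$ be the set of kernels $k_0+e$ with $e\in C^\infty$ and $\|e\|_{C^s}<\eta$. Here $\eta<\min k_0$ is any positive number small enough for Lemma 1.

**Lemma 4.** *Suppose that the algorithm is exact on $\mathcal U$ and that $\sup_{k\in\mathcal U}\mathbb E_k\{N^\gamma\}<\infty$. Then, for every $k\in\mathcal U$, almost surely $Z=X_I$ for a unique index $I\le N$. Moreover, the query $\mathbf z_I$ has density $f_k^{\otimes r}$.*

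**Proof.** We add fine ripples with random signs to $k$, as in the method of Assouad [1983], but at all scales at once. We then compute in two ways how the output correlates with the ripples.

*Step 1: a random kernel.* Fix $k\in\mathcal U$ and smooth test functions $\alpha$ on $S^r$ and $\beta$ on $S$. Let $\psi$ be a smooth function on $\mathbb R^d$, of period one in each coordinate, that vanishes near the boundary of $S$ and has $\int_S\psi=0$ and $\int_S\psi^2=1$. Put $\psi_j(x)=\psi(2^jx)$. By the Riemann–Lebesgue lemma for periodic functions,

$$\int h\,\psi_j^2\to\int h\qquad\text{for all }h\in L^1(S).\tag{3}$$

At level $j\ge1$, partition $S$ into $M_j=2^{jd}$ dyadic cubes, and let $Q_j(x)$ be the one containing $x$. Give every cube $Q$ of every level an independent fair sign $\sigma_Q$. Define

$$k_\sigma(\mathbf z,x)=k(\mathbf z,x)+\alpha(\mathbf z)\sum_{j\ge1}\delta_j\,\sigma_{Q_j(x)}\psi_j(x),\qquad \delta_j=\varepsilon\,2^{-js}j^{-1-s/d}.$$

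The $j$-th term is smooth, integrates to zero in $x$, and has $C^s$ norm $O(\varepsilon j^{-1-s/d})$. For small $\varepsilon$, all partial sums therefore lie in $\mathcal U$, and they converge uniformly.

By (a), the moment bound holds at $k_\sigma$. By Lemma 1, $k_\sigma$ has a unique solution $f_\sigma$, which is the $L^1$ limit of the solutions for the partial sums. By (b), the algorithm is exact at $k_\sigma$.

Draw $\sigma$ and run the algorithm with $k_\sigma$. Below, $\mathbb P$ and $\mathbb E$ refer to this joint experiment, so $\mathbb E\{N^\gamma\}<\infty$. Constants $C$ may depend on everything except $j$, $\sigma$ and the run.

*Step 2: what exactness demands.* Let $Q$ be a cube of level $j$, and let $\sigma'$ be $\sigma$ with $\sigma_Q$ reversed. Put $\bar\alpha_\sigma=\int\alpha f_\sigma^{\otimes r}$. Then

$$f_\sigma-T_{k_{\sigma'}}f_\sigma=2\delta_j\sigma_Q\bar\alpha_\sigma\,\psi_j\mathbb 1_Q .$$

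By (2), $\|f_\sigma-f_{\sigma'}\|_1\le C\delta_j/M_j$. As the kernels are bounded, it follows that $\|T_{k_{\sigma'}}f_\sigma-f_{\sigma'}\|_\infty\le C\delta_j/M_j$. Thus, for $x\in Q$,

$$\mathbb E\{\sigma_Qf_\sigma(x)\}=\tfrac12\,\mathbb E\{\sigma_Q(f_\sigma(x)-f_{\sigma'}(x))\}=\delta_j\psi_j(x)\,\mathbb E\{\bar\alpha_\sigma\}+O(\delta_j/M_j).$$

Multiply by $\beta\psi_j$, integrate over $Q$, and sum over the cubes of level $j$. Given $\sigma$, the output has density $f_\sigma$. So (3) yields

$$\delta_j^{-1}\,\mathbb E\{\beta(Z)\psi_j(Z)\,\sigma_{Q_j(Z)}\}\to\mathbb E\{\bar\alpha_\sigma\}\int\beta .\tag{4}$$

*Step 3: what the algorithm can know.* Let $k^{(j)}$ be $k_\sigma$ without its level $j$ term, and put

$$v_j(\mathbf z,x)=\frac{\delta_j\alpha(\mathbf z)\psi_j(x)}{k^{(j)}(\mathbf z,x)} .$$

Then $|v_j|\le C\delta_j$, which is below $1/2$ for large $j$, and $k_\sigma=k^{(j)}(1+\sigma_{Q_j(x)}v_j)$.

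Condition on the whole run, including the algorithm's random numbers, and on the signs at all other levels. The likelihood of the level $j$ signs is proportional to $\prod_{t\le N}(1+\sigma_{Q_j(X_t)}v_j(\mathbf z_t,X_t))$, which factors over the cubes. Hence the conditional mean of $\sigma_Q$ is $\tanh\Lambda_Q(N)$, where

$$\Lambda_Q(n)=\sum_{t\le\min(n,N)}\mathbb 1_{[X_t\in Q]}\operatorname{artanh}v_j(\mathbf z_t,X_t).$$

In (4) we may therefore replace $\sigma_{Q_j(Z)}$ by $\Theta_j=\tanh\Lambda_{Q_j(Z)}(N)$.

Almost surely the answers are distinct and finite in number. For all large $j$, the cube $Q_j(Z)$ then contains no answer other than, possibly, $Z$ itself. Define

$$\Xi=\frac{\alpha(\mathbf z_I)}{k_\sigma(\mathbf z_I,Z)}\quad\text{if }Z=X_I\text{ for some }I\le N,\qquad\Xi=0\quad\text{otherwise}.$$

This variable is bounded. Since $k^{(j)}\to k_\sigma$ uniformly,

$$\delta_j^{-1}\Theta_j-\psi_j(Z)\,\Xi\to0\quad\text{almost surely}.\tag{5}$$

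*Step 4: long runs are too rare to help.* We claim that there are random variables $R_j\ge0$ such that, for large $j$,

$$\delta_j^{-1}|\Theta_j|\le C+R_j,\qquad\text{and}\qquad\liminf_j\mathbb E\{R_j\}=0 .\tag{6}$$

Given $\sigma$ and the past, an answer falls in a given cube $Q$ of level $j$ with probability at most $C/M_j$. The probability that some cube receives at least $\ell$ of the first $\sqrt{M_j}$ answers is thus at most $C^\ell M_j^{1-\ell/2}$. Fix $\ell$ so large that this is $O(\delta_j^2)$. Outside this event, $|\Theta_j|\le C\delta_j$ whenever $N\le\sqrt{M_j}$.

For longer runs, put $n_j=M_j/(j\delta_j^2)$. The increments of $\Lambda_Q$ are bounded by $C\delta_j$. Given $\sigma$ and the past, they have variance at most $C\delta_j^2/M_j$ and mean

$$\int_Q(\operatorname{artanh}v_j)(1+\sigma_Qv_j)\,k^{(j)}\,dx=O(\delta_j^2/M_j).$$

The first order term vanishes here because $\int_Qv_jk^{(j)}dx=\delta_j\alpha(\mathbf z)\int_Q\psi_j=0$.

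By the inequality of Freedman [1975], a martingale started at zero, with increments bounded by $c$ and total conditional variance at most $V$, exceeds $2(\sqrt{Vy}+cy)$ in absolute value with probability at most $2e^{-y}$. Take for $y$ a large multiple of $j$. Apply a union bound over the $M_j$ cubes and the $O(j)$ powers of two $n\le2n_j$. Except with probability $O(\delta_j^2)$, we obtain for all of these

$$\max_{t\le n}|\Lambda_Q(t)|\le C\Big(j\delta_j+\delta_j\sqrt{jn/M_j}+\delta_j^2n/M_j\Big)\le C\Big(j\delta_j+\sqrt{n/n_j}\Big).$$

Let $B_j$ be the union of the two exceptional events. Since $|\Theta_j|\le1$ always, the inequality in (6) holds with

$$R_j=\delta_j^{-1}\mathbb 1_{B_j}+Cj\,\mathbb 1_{[N>\sqrt{M_j}]}+C\delta_j^{-1}\min\big(1,\sqrt{N/n_j}\big).$$

The first term has mean $O(\delta_j)$. By Markov's inequality, the second has mean $O(jM_j^{-\gamma/2})$. For the third, the choices of $\gamma$ and $\delta_j$ give

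$$n_j=\varepsilon^{-2}\,2^{j(2s+d)}j^{(2s+d)/d},\qquad \frac1{j\delta_j}=\varepsilon^{2\gamma-1}n_j^\gamma .$$

Since $n_{j+1}\ge2n_j$ and $0<\gamma<1/2$, two geometric sums show that

$$\sum_j\frac1j\cdot\delta_j^{-1}\min\big(1,\sqrt{N/n_j}\big)=\varepsilon^{2\gamma-1}\sum_jn_j^\gamma\min\big(1,\sqrt{N/n_j}\big)\le CN^\gamma .$$

The right side has finite mean, whereas $\sum1/j=\infty$. So the mean of the third term tends to zero along a subsequence. This proves (6).

*Step 5: comparison.* By (6) and bounded convergence, (5) holds in $L^1$ along that subsequence. Since $Z$ has a density, (3) gives $\mathbb E\{\beta(Z)\psi_j(Z)^2\,\Xi\}\to\mathbb E\{\beta(Z)\,\Xi\}$. Comparing with (4), we find

$$\mathbb E\{\beta(Z)\,\Xi\}=\mathbb E\{\bar\alpha_\sigma\}\int\beta .$$

Now let $\varepsilon\downarrow0$. Then $k_\sigma\to k$ in sup norm, uniformly in $\sigma$. By (b) and (2),

$$\mathbb E_k\left\{\mathbb 1_{[Z\text{ is an answer}]}\,\frac{\alpha(\mathbf z_I)\beta(Z)}{k(\mathbf z_I,Z)}\right\}=\int\alpha f_k^{\otimes r}\int\beta .$$

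The products $\alpha\beta$ determine finite measures on $S^{r+1}$. Hence the law of $(\mathbf z_I,Z)$, restricted to the event that $Z$ is an answer, has density $f_k^{\otimes r}(\mathbf z)k(\mathbf z,x)$. This density integrates to one, and both assertions follow. ∎

**Proof of Theorem 2.** We first show that no algorithm satisfies the hypotheses of Lemma 4. Suppose that one does. Modify it so that it makes the same calls but returns the first of the $r$ components of $\mathbf z_I$, or an arbitrary point if $I$ is undefined. By Lemma 4, the new algorithm is exact on all of $\mathcal U$. It has the same $N$, so the lemma applies again, and its output is almost surely an answer $X_{I'}$.

Each answer has a density given the past. Almost surely, it therefore differs from every component of its own query and of all earlier queries. It follows that $I'<I$. Repeating the construction gives, within a single run, an infinite sequence

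$$N\ge I>I'>I''>\cdots\ge1,$$

which is impossible.

Now let $\mathcal F_n=\{k\in\mathcal O:\mathbb E_k\{N^\gamma\}\le n\}$. By (a), this set is closed in $\mathcal O$. If $s<\infty$ and $k_0$ were an interior point, then $\mathcal F_n$ would contain a set $\mathcal U$ as above, which we have just excluded. If $s=\infty$, every neighborhood of $k_0$ contains such a set $\mathcal U$ for some finite order $s'$. Since $N^{s'/(2s'+d)}\le\sqrt N$, the same contradiction results. Each $\mathcal F_n$ is thus nowhere dense, and Baire's theorem completes the proof. ∎

## Tree-like identities when the density can be evaluated

Suppose that $k\ge a$. In the coupler of Murdoch and Green [1998], each node of the recursion tree ignores its children with probability $a$. The explored tree is supercritical when $r(1-a)>1$, so this method then fails.

We recurse instead on a small signed correction to an approximate solution. Davies and Tan [2026] use this idea for contractive recursions in spin systems. Here a Newton step takes the place of contraction, and a second device finds the approximate solution without introducing bias. We may assume $r\ge2$, by adding an idle argument if necessary.

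We need factories that stay cheap even when a guess about $p$ is wrong. Holtz, Nazarov and Peres [2011, Theorem 8] showed that for noninteger $\nu>0$ and $\phi:[0,1]\to(0,1)$ of class $C^\nu$, a $\phi(p)$-coin can be made from a number of flips with tail $O(n^{-\nu/2})$, uniformly in $p\in[0,1]$. For smooth $\phi$, the expected number of flips is therefore bounded. We call this the *smooth factory*.

**Lemma 5.** *Suppose that an experiment returns either nothing or a mark, and that the mark has subprobability law $\mu$ of mass $p$. For $C\ge1$, there is an amplified experiment that uses $O(C)$ trials on average, whatever $p$ is, and whose mark has law $C\mu$ whenever $Cp\le1/4$.*

**Proof.** We start with the logistic loop of Huber [2017]. With probability $1/(1+2C)$, stop with nothing. Otherwise perform a trial, stop if it gives a mark, and repeat if it does not. This takes at most $2C$ trials on average. Its mark has law $2C\mu/(1+2Cp)$, of mass $t=2Cp/(1+2Cp)$.

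Fix a smooth $\phi:[0,1]\to(0,1)$ that equals $1/(2(1-t))$ for $t\le1/3$. Keep the mark with probability $\phi(t)$, using the smooth factory with fresh loops as $t$-coins. If $Cp\le1/4$, then $\phi(t)=(1+2Cp)/2$, as required. ∎

**Guesses.** In this section $\|\cdot\|$ is the total variation norm of signed measures, and functions are identified with measures. The definition of $T$ extends to signed measures and signed kernels.

Fix countable families of dyadic step kernels $k_0\le b$ and dyadic step densities $g\le b$ that are $L^1$-dense among the kernels and densities bounded by $b$. Write $T_0=T_{k_0}$, and expand

$$T_0(g+u)=T_0g+L_0u+\Gamma(u,\ldots,u).$$

Here $L_0$ is linear and of finite rank. The remainder $\Gamma(u_1,\ldots,u_r)$ consists of the terms of $\int k_0(\mathbf z,\cdot)\prod_i(g+u_i)(dz_i)$ that contain at least two of the $u_i$. Its norm is at most $2^r\rho^2$ if all $\|u_i\|\le\rho\le1$. Set

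$$c=1+4r2^r+64br^2(2^rb)^r .$$

A *guess* is a triple $(k_0,g,\rho)$, with rational $\rho\in(0,\rho_0]$, for which $P=(I-L_0)^{-1}$ exists and

$$\|T_0g-g\|\le\rho^2,\qquad\|P\|\le\frac1{c\rho}.$$

The constant $\rho_0\le1/2$ depends only on $r,a,b$ and is chosen below. There are countably many guesses, and their definition does not involve $k$.

To compare a guess with $k$, put

$$D=k-k_0,\qquad D_\pm=\tfrac12\big(\sqrt{D^2+\rho^4}\pm D\big).$$

The density box gives $k(\mathbf z,x)/b$-coins, so the smooth factory gives $D_\pm(\mathbf z,x)/(2b)$-coins. The *basic experiment* draws a uniform $(\mathbf z,x)$ and a fair sign $\pm$, flips the corresponding coin, and on heads returns the mark $(\mathbf z,x,\pm)$. Its success probability $p$ satisfies

$$\|D\|_1\le4bp\le\|D\|_1+\rho^2.\tag{7}$$

Call the guess *valid* if $p\le\rho^2$, and *good* if $p\le\rho^2/2$.

Every nondegenerate $k\le b$ has a good guess. Indeed, $L$ is a Hilbert–Schmidt operator on $L^2$. If $Lu=u$, then $\int u=r\int u$, so $\int u=0$, and hence $u=0$. Thus $I-L$ is invertible on $L^2$. Let $k_0\to k$ and $g\to f$ in $L^1$. Since all these functions are bounded by $b$, we have $\|T_0g-g\|\to0$, and $L_0\to L$ in Hilbert–Schmidt norm.

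Moreover, $L_0$ maps measures to $L^2$ with norm at most $rb$, and $P=I+(I-L_0)^{-1}L_0$. So $\|P\|$ eventually stays bounded. Fix $\rho$ small enough for this bound, and then take the approximations so close that $\|T_0g-g\|\le\rho^2$ and $\|D\|_1\le\rho^2$. By (7), the guess is good.

**The recursion for one guess.** The following two procedures call each other, always with fresh randomness.

```
[Value(x).]
Obtain u_1, ..., u_r from Correction
For each i: Generate Z_i from the normalized measure |g + u_i|
            W_i ← ‖g + u_i‖ times the sign of g + u_i at Z_i
Return W_1 ⋯ W_r times the answer of the density box at (Z_1, ..., Z_r, x)

[Correction.]
v ← T_0 g − g
With probability 1/(4r):
       Obtain u_1, ..., u_r from Correction
       v ← v + 4r Γ(u_1, ..., u_r)
With probability 1/(4r²):
       Run the basic experiment, amplified with C = 1/(4ρ²)
       If it returns (z, x, ±), add to v an atom at x
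              of mass ± 64 b r² ρ² Value(z_1) ⋯ Value(z_r)
Return Pv
```

**Lemma 6.** *For every guess, $|\mathrm{Value}(x)|\le2^rb$, and its expected cost is bounded by a number that does not depend on $k$ or $x$. If the guess is valid and $k$, with $a\le k\le b$, has a unique solution $f$, then $\mathbb E\{\mathrm{Value}(x)\}=f(x)$.*

**Proof.** A call of Correction has on average at most $r/(4r)+r^2/(4r^2)=1/2$ child calls of Correction. The recursion tree therefore has expected size at most two. By Lemma 5, the expected cost of each node is bounded in terms of the guess. Induction from the leaves gives $\|v\|\le c\rho^2$, $\|Pv\|\le\rho$ and $|\mathrm{Value}|\le2^rb$.

Let $\bar u$ be the mean of the measure returned by Correction, and put $\tilde f=g+\bar u$. By independence and multilinearity, $\mathrm{Value}(x)$ has mean $h(x)$, where $h=T_k\tilde f$. If the guess is valid, the amplified mark has density $D_\pm/(16b\rho^2)$. Taking means in Correction gives

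$$(I-L_0)\bar u=T_0g-g+\Gamma(\bar u,\ldots,\bar u)+T_Dh,$$

that is, $\tilde f=T_0\tilde f+T_Dh$. In particular, $\tilde f$ and $h$ are functions bounded by a constant $c_1(r,b)$.

Subtracting $h=T_0\tilde f+T_D\tilde f$ and applying the Cauchy–Schwarz inequality, we get

$$\|\tilde f-h\|_2=\|T_Dh-T_D\tilde f\|_2\le rc_1^{r-1}\|D\|_2\,\|\tilde f-h\|_2 .$$

By (7), $\|D\|_2^2\le b\|D\|_1\le4b^2\rho^2$. If $\rho_0$ is small, this forces $\tilde f=h=T_k\tilde f$.

The integral of $\tilde f$ is within $1/2$ of one and equals its own $r$-th power, so it is one. Also $\tilde f\ge a-b((1+\rho)^r-1)>0$ if $\rho_0$ is small. Hence $\tilde f$ is a density that solves (1), and $h=f$ by uniqueness. ∎

**Choosing a guess without bias.** A statistical test will sometimes accept an invalid guess. We cancel this error with a small negative weight.

Given a guess and $\varepsilon\le1$, run $n=\lceil32\rho^{-2}\log(16/\varepsilon)\rceil$ basic experiments. Say that the test passes if at most $3n\rho^2/4$ of them succeed. By Chernoff's bounds, the pass probability $\theta$ is at most $\varepsilon/16$ for an invalid guess, and at least $1-\varepsilon/16$ for a good one.

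Let $B$ indicate that the test passes. Let $B'$ indicate a pass in the test amplified by Lemma 5 with $C=4/\varepsilon$. Let $\xi$ be a $1/4$-coin. With these three variables independent, put

$$\chi=B-\varepsilon\,\xi B'\in[-\varepsilon,1].$$

For an invalid guess, $\mathbb E\{\chi\}=\theta-(\varepsilon/4)(4\theta/\varepsilon)=0$. For a good guess, $\mathbb P\{\chi=1\}\ge(15/16)(3/4)>1/2$.

Number the guesses. For guess $i$, fix a number $m_i$, independent of $k$, that bounds both the expected cost of Value and $\rho^{-2}$ times the expected cost of a basic experiment.

```
[Bounded unbiased estimate of f(x).]
H ← 0, w ← 1
For t = 1, 2, ...:
    For every guess i ≤ t with m_i ≤ t:
        Generate χ with ε = t^(-3) and, independently, Value(x)
        H ← H + w χ Value(x)
        w ← w (1 − χ)
        If χ = 1 then return H
```

**Proof of Theorem 3.** From some stage on, every stage $t$ contains a good guess, and so ends the procedure with probability at least $1/2$. The expected cost of stage $t$ is bounded by a polynomial in $t$. Hence the total expected cost is finite, uniformly in $x$.

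Number the passes through the inner loop by $l$. Let $\chi_l,\varepsilon_l,V_l$ be the values of $\chi$, $\varepsilon$ and $\mathrm{Value}(x)$ in pass $l$, and put $w_l=\prod_{i<l}(1-\chi_i)$. The weights $w_l\chi_l$ sum to one by telescoping. Since $|\chi_l|+|1-\chi_l|\le1+2\varepsilon_l$ and $\sum_l\varepsilon_l\le\sum_tt^{-2}<2$,

$$\sum_l|w_l\chi_l|\le\prod_l(1+2\varepsilon_l)\le e^4 .$$

Thus $|H|\le e^42^rb$, and

$$H-f(x)=\sum_lw_l\,\chi_l\,(V_l-f(x)).$$

The three factors in each term are independent. If the guess is invalid, the second has mean zero. If it is valid, the third has mean zero by Lemma 6. By dominated convergence, $\mathbb E\{H\}=f(x)$. Lemma 2 completes the proof. ∎

## Two examples

**A cavity equation.** For the Ising model on a regular tree with random couplings $|Y_i|\le K$ and a standard logistic external field $V$, the effective field satisfies

$$Z\stackrel{\mathcal L}{=}V+\sum_{i=1}^r\operatorname{artanh}(\tanh Y_i\,\tanh Z_i).$$

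Use the coordinate $x=1/(1+e^{-Z})$. If the sum equals $t$, then $|t|\le rK$, and the conditional density of $x$ is $e^t/(x+e^t(1-x))^2$. This is smooth and lies between $e^{-rK}$ and $e^{rK}$. A source of couplings therefore provides a density box, even if their law is unknown. Theorem 3 applies whenever the equation is nondegenerate.

**A recursion that does not converge.** Let $d=1$ and $r=2$. With probability $0.01$, the output is uniform on $[0,1]$. Otherwise it is uniform on the left half if both inputs lie in the right half, and uniform on the right half if they do not.

The mass of the right half evolves by $y\mapsto0.005+0.99(1-y^2)$. This map has one fixed point in $[0,1]$, where its slope is about $-1.22$. Iteration from any other value fails to converge, so no coupling on the tree can make the root forget the leaves. The kernel is nevertheless nondegenerate, and Theorem 3 covers it.

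## Conclusions

For positive Hölder kernels with known bounds, exact simulation can be fully automated, on trees as well as on chains. For nondegenerate kernels, the attainable moments of the cost are exactly those of order below $s/(2s+d)$. A general purpose method with finite expected cost must therefore use more than the ability to run the recursion, and access to the density is enough.

Several limitations remain. Theorems 1 and 3 count calls to the box, and their algorithms, which search large nets and lists, are not practical. They require kernels bounded away from zero and infinity, so they cover neither the Dirichlet mean identity nor that of Quicksort. We have not determined the optimal logarithmic factor in the tail. Finally, Theorem 2 assumes that $Y$ is hidden. It would be interesting to know for which maps $\varphi$ a visible $Y$ of unknown law permits finite expected cost.

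## References

Asmussen, S., Glynn, P.W. and Thorisson, H., 1992. Stationarity detection in the initial transient problem. *ACM Transactions on Modeling and Computer Simulation 2*, 130–157.

Assouad, P., 1983. Deux remarques sur l'estimation. *Comptes Rendus de l'Académie des Sciences de Paris 296*, 1021–1024.

Crank, K. and Fill, J.A., 2002. Interruptible exact sampling in the passive case. *arXiv:math/0202136*.

Davies, E. and Tan, B., 2026. Perfect marginal sampling throughout strict tree uniqueness. *arXiv:2612.19537*.

Devroye, L., Fill, J.A. and Neininger, R., 2000. Perfect simulation from the Quicksort limit distribution. *Electronic Communications in Probability 5*, 95–99.

Devroye, L. and James, L.F., 2011. The Double CFTP method. *ACM Transactions on Modeling and Computer Simulation 21*(2).

Devroye, L. and Neininger, R., 2002. Density approximation and exact simulation of random variables that are solutions of fixed-point equations. *Advances in Applied Probability 34*, 441–468.

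Flegal, J.M. and Herbei, R., 2012. Exact sampling for intractable probability distributions via a Bernoulli factory. *Electronic Journal of Statistics 6*, 10–37.

Freedman, D.A., 1975. On tail probabilities for martingales. *Annals of Probability 3*, 100–118.

Glynn, P.W. and Rhee, C.-H., 2014. Exact estimation for Markov chain equilibrium expectations. *Journal of Applied Probability 51A*, 377–389.

Henderson, S.G. and Glynn, P.W., 2003. Nonexistence of a class of variate generation schemes. *Operations Research Letters 31*, 83–89.

Holtz, O., Nazarov, F. and Peres, Y., 2011. New coins from old, smoothly. *Constructive Approximation 33*, 331–363.

Huber, M., 2016. Nearly optimal Bernoulli factories for linear functions. *Combinatorics, Probability and Computing 25*, 577–591.

Huber, M., 2017. Optimal linear Bernoulli factories for small mean problems. *Methodology and Computing in Applied Probability 19*, 631–645.

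Keane, M.S. and O'Brien, G.L., 1994. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation 4*, 213–219.

Kolmogorov, A.N. and Tikhomirov, V.M., 1959. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk 14*(2), 3–86.

Lee, A., Doucet, A. and Łatuszyński, K., 2014. Perfect simulation using atomic regeneration with application to Sequential Monte Carlo. *arXiv:1407.5770*.

Lovász, L. and Winkler, P., 1995. Exact mixing in an unknown Markov chain. *Electronic Journal of Combinatorics 2*, R15.

Murdoch, D.J. and Green, P.J., 1998. Exact sampling from a continuous state space. *Scandinavian Journal of Statistics 25*, 483–502.

Nacu, Ş. and Peres, Y., 2005. Fast simulation of new coins from old. *Annals of Applied Probability 15*, 93–115.

Propp, J.G. and Wilson, D.B., 1998. How to get a perfectly random sample from a generic Markov chain and generate a random spanning tree of a directed graph. *Journal of Algorithms 27*, 170–217.

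Stone, C.J., 1980. Optimal rates of convergence for nonparametric estimators. *Annals of Statistics 8*, 1348–1360.

Yatracos, Y.G., 1985. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics 13*, 768–774.
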